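# Locally Designed Tubes with Memory: An Exact Existence Theorem, and a Lossless Stability Test for Linear Networks on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hernandez, Baldivieso and Trodden showed that locally stabilizing linear feedbacks stabilize a linear network if every subsystem has a constraint admissible tube. The condition is only sufficient, and it can fail for two scalar subsystems. This paper allows a tube to involve finitely many past samples of a subsystem and its neighbours, and determines exactly when admissible tubes of this kind exist. For locally stabilizing linear feedbacks, they exist if and only if the network, unfolded onto the universal cover of its coupling graph, is exponentially stable in the maximum norm and, starting at rest, meets its constraints with a margin under all allowed disturbances. Their existence implies global stability on every graph. On trees, without external disturbances, it is equivalent to global stability. In that case a memory linear in the global state dimension always suffices, and this order is optimal.

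## 1. Introduction

Large plants are often controlled by dividing them into subsystems and giving each one its own model predictive controller (MPC). The interactions left out of the local models must then be accounted for. In tube-based distributed MPC (DMPC), they are regarded as bounded disturbances, and their effect is confined to a local invariant set, the cross section of a tube (Mayne et al., 2005; Farina and Scattolini, 2012).

Many such schemes assume that the local feedbacks also stabilize the whole plant. Hernandez, Baldivieso and Trodden (2017), abbreviated HBT below, observed that this assumption follows from constraint admissibility of the tubes. They also identified the limitation of their theorem: admissible tubes produce an invariant set that is a Cartesian product, or *square*, and a stable plant need not have one.

In this paper the need for a square set is removed, while all conditions stay local. The bound that a subsystem assumes on a neighbour may depend on the last $L$ samples of both. The tubes of HBT have memory $L=0$. For linear networks with given, locally stabilizing linear feedbacks, the results are as follows.

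- Admissible tubes of any memory imply global stability. They exist precisely when the unfolded network is stable and meets its constraints with a margin (Theorem 1).
- If the coupling graph is a tree, they exist precisely when the global closed loop is stable and its minimal robust invariant set lies in the interior of the constraints (Corollary 1). The local test then loses nothing against a centralized one. Feedback between neighbours is allowed.
- The tubes can be built from messages between neighbours. The memory, and for centred zonotopic disturbances the size of the messages, are bounded in terms of the decay of the unfolded network, the constraints and the local dimensions. The number of subsystems does not otherwise enter (Theorem 2).
- For a stable, undisturbed tree network with $n$ states, memory $n-1$ suffices, and memory $n/6-1$ can be necessary (Theorem 2 and Proposition 2).

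Section 2 sets up the problem and Section 3 reviews related work. Section 4 contains the main result. Section 5 examines its scope through three cases, and Section 6 concludes.

**Notation.** Let $\mathcal M=\{1,\dots,M\}$. The norm $\|\cdot\|$ is the maximum norm, or the operator norm it induces, and $\mathbb B$ is its closed unit ball. The spectral radius is $\rho(S)=\lim_k\|S^k\|^{1/k}$, and a matrix is Schur if $\rho(S)<1$. The Minkowski sum and Pontryagin difference are $\oplus$ and $\ominus$. The string $(a_r,\dots,a_s)$ is written $a_{r:s}$, and is empty if $s<r$. A centred zonotope with $N$ generators is a linear image of $[-1,1]^N$.

## 2. Preliminaries

### 2.1 Local and global dynamics

Consider $M\ge2$ subsystems

$$x^i_{t+1}=A_{ii}x^i_t+B_{ii}u^i_t+\sum_{j\in\mathcal N_i}\left(A_{ij}x^j_t+B_{ij}u^j_t\right)+d^i_t,$$

with constraints $x^i\in\mathbb X_i\subset\mathbb R^{n_i}$ and $u^i\in\mathbb U_i$, and external disturbances $d^i_t\in\mathbb D_i$. Put $n=\sum_i n_i$.

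The *coupling graph* $\mathcal G$ is a connected, simple, undirected graph on $\mathcal M$. It contains the edge $\{i,j\}$ whenever either subsystem affects the other, and $\mathcal N_i$ is the set of vertices adjacent to $i$.

Fix feedbacks $u^i=K_ix^i$ and let $F_{ij}=A_{ij}+B_{ij}K_j$. The closed loop is

$$x^i_{t+1}=F_{ii}x^i_t+\sum_{j\in\mathcal N_i}F_{ij}x^j_t+d^i_t, \tag{1}$$

with global matrix $\boldsymbol F$. Its constraints are $x^i\in\mathbb Y_i:=\{x\in\mathbb X_i: K_ix\in\mathbb U_i\}$.

**Assumption 1.** The sets $\mathbb X_i$, $\mathbb U_i$ and $\mathbb D_i$ are compact and convex. The origin belongs to $\mathbb D_i$ and is interior to $\mathbb X_i$ and $\mathbb U_i$.

**Assumption 2.** Either every $F_{ii}$ is Schur, or the origin is interior to every $\mathbb D_i$.

Both assumptions are in force throughout. The setting of HBT is the first alternative with $\mathbb D_i=\{0\}$. Fix $R_1,R_2>0$ such that $R_1\mathbb B\subseteq\mathbb Y_i\subseteq R_2\mathbb B$ for all $i$.

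### 2.2 Distributed control

HBT bound the interactions by $\mathbb W_i=\bigoplus_{j\in\mathcal N_i}(A_{ij}\mathbb X_j\oplus B_{ij}\mathbb U_j)$ and use robust positive invariant (RPI) sets.

**Theorem A (HBT).** *Suppose that, for every $i$, $F_{ii}$ is Schur and a nonempty compact set $\mathbb Z_i$ satisfies*

$$F_{ii}\mathbb Z_i\oplus\mathbb W_i\subseteq\mathbb Z_i,\qquad \mathbb Z_i\subset\operatorname{int}\mathbb X_i,\qquad K_i\mathbb Z_i\subset\operatorname{int}\mathbb U_i.$$

*Then $\boldsymbol F$ is Schur.*

The inclusions of HBT are read here as inclusions in the interior, as in their application to tube MPC. Some margin is needed: the system $x^1_{t+1}=x^2_t$, $x^2_{t+1}=x^1_t$ leaves $[-1,1]^2$ invariant and is not asymptotically stable.

### 2.3 The unfolded network

The universal cover $\tilde{\mathcal G}$ is the tree whose vertices are the non-backtracking walks in $\mathcal G$ that start at vertex 1. Two walks are adjacent if one extends the other by one step. Let $\pi(v)$ be the endpoint of the walk $v$. Then $\pi$ maps the neighbours of $v$ bijectively onto $\mathcal N_{\pi(v)}$.

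**Definition 1 (Unfolded network).** The unfolded network has a copy of subsystem $\pi(v)$ of (1), with its own disturbance, at each vertex $v$ of $\tilde{\mathcal G}$. Its transition operator on bounded states is $\tilde{\boldsymbol F}$. For $\pi(v)=i$, the set $\mathbb S_i$ is the closure of the set of values $x^v_t$, $t\ge0$, reachable from the zero state.

Local data are indexed through $\pi$, so that $\mathbb D_v=\mathbb D_{\pi(v)}$, and so on. The set $\mathbb S_i$ does not depend on the copy $v$, because any two copies are related by an automorphism of $\tilde{\mathcal G}$ that preserves $\pi$.

Every trajectory of (1) gives an unfolded trajectory through $x^v=x^{\pi(v)}$. Hence

$$\rho(\boldsymbol F)\le\rho(\tilde{\boldsymbol F}). \tag{2}$$

If $\mathcal G$ is a tree, the two networks coincide.

## 3. Global stabilization: existing approaches

### 3.1 Separable sets and contracts

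Positively invariant families of sets (Raković et al., 2010), separable invariant sets (Nilsson and Ozay, 2016) and parametric contracts (Ghasemi et al., 2022) provide systematic ways to obtain products of local sets. Cherkaoui Dekkaki et al. (2026) give, in continuous time, an equivalence between invariance of a product set and local invariance of its factors. These results concern square sets, so they do not remove the obstruction found by HBT.

Sharf et al. (2022) introduced contracts of finite depth in which the assumption on an input may depend on past outputs. They proved that such contracts compose soundly, and gave linear programs for verifying them. The link constraints below are contracts of this type. The contribution here is to characterize when they exist, to construct them, and to bound their memory.

### 3.2 Converse results

Finite-step small-gain theorems are necessary and sufficient for exponential stability on every graph (Geiselhart and Wirth, 2016). Noroozi and Sharifi (2026) apply them to DMPC. A condition over $k$ steps, however, involves the models of subsystems up to about $k$ edges away. The construction below borrows the finite-step idea and converts it into one-step invariance conditions, each involving the model of a single subsystem.

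For acyclic networks, Jokić and Nakić (2019) show that local neutral supply rates exist whenever the network has an additive quadratic Lyapunov function. Corollary 1 assumes no structured Lyapunov function, and it covers hard constraints and persistent disturbances.

Two further ideas come from other fields. That local reasoning cannot distinguish a graph from its covers goes back to Angluin (1980). Messages describing a node's trajectory given that of a neighbour are used, in probabilistic form, in the dynamic cavity method (Neri and Bollé, 2009; Kanoria and Montanari, 2011). Liuzza et al. (2021) use related exchanges of projected sets for backward reachability.

## 4. Global stabilization via tubes with memory

### 4.1 Local robust invariance

**Definition 2 (Link constraints).** Link constraints of memory $L\ge0$ are convex sets $\mathbb C_{ij}\subseteq\mathbb R^{(L+1)n_i}\times\mathbb R^{Ln_j}$ with the origin in their interior, one for each ordered pair of neighbours.

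The set $\mathbb C_{ij}$ expresses a promise from $i$ to $j$, namely $(x^i_{t-L:t},x^j_{t-L:t-1})\in\mathbb C_{ij}$ at all times. From the viewpoint of subsystem $i$, write $a$ for its own state and $b^j$ for the state of neighbour $j$.

**Definition 3 (Admissible tube).** A *record* of subsystem $i$ is a tuple $\big(a_{0:L},(b^j_{0:L-1})_{j\in\mathcal N_i}\big)$. Its *successors* are the records $\big(a_{1:L+1},(b^j_{1:L})_{j\in\mathcal N_i}\big)$ obtained by choosing $b^j_L$ and $a_{L+1}$ with

$$(b^j_{0:L},a_{0:L-1})\in\mathbb C_{ji}\quad(j\in\mathcal N_i),\qquad a_{L+1}-F_{ii}a_L-\sum_{j\in\mathcal N_i}F_{ij}b^j_L\in\mathbb D_i. \tag{3}$$

A *tube* is a set $\mathbb Z_i$ of records that contains zero and all successors of its elements. It is *admissible* if, for some $\alpha\in(0,1)$, all its elements satisfy

$$a_L\in\alpha\mathbb Y_i,\qquad (a_{0:L},b^j_{0:L-1})\in\alpha\mathbb C_{ij}\quad(j\in\mathcal N_i). \tag{4}$$

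These conditions involve only the data of subsystem $i$ and the constraints on its own links. The memory belongs to the certificate. The feedbacks stay static, and no communication is needed during operation.

**Remark 1.** The sets in Theorem A are admissible tubes with $L=0$, $\mathbb D_i=\{0\}$ and $\mathbb C_{ij}=\mathbb Y_i$. They contain zero because $F_{ii}$ is Schur and $0\in\mathbb W_i$. They are invariant because $\bigoplus_{j\in\mathcal N_i}F_{ij}\mathbb Y_j\subseteq\mathbb W_i$. They satisfy (4) because they are compact subsets of $\operatorname{int}\mathbb Y_i$.

### 4.2 Local design of the tubes

Fix common parameters $L\ge0$, $\theta>1$ and $\varepsilon>0$, and let $\mathbb D^\varepsilon_i=\mathbb D_i\oplus\varepsilon\mathbb B$. In each round $s=0,\dots,L$, subsystem $i$ sends a set $\mathbb M^s_{ij}$ to each neighbour $j$.

To form it, let $\mathbb H^s_{ij}$ consist of the strings $(a_{0:s},b^j_{0:s-1})$ such that $a_0\in R_2\mathbb B$ and, if $s\ge1$, there exist $b^l_{0:s-1}$, $l\in\mathcal N_i\setminus\{j\}$, with

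$$\begin{aligned}
&(b^l_{0:s-1},a_{0:s-2})\in\mathbb M^{s-1}_{li} &&(l\in\mathcal N_i\setminus\{j\}),\\
&a_{r+1}-F_{ii}a_r-\sum_{l\in\mathcal N_i}F_{il}b^l_r\in\mathbb D^\varepsilon_i &&(0\le r<s).
\end{aligned} \tag{5}$$

The message is any convex set satisfying

$$\theta\,\mathbb H^s_{ij}\subseteq\mathbb M^s_{ij}\subseteq\theta^2\,\mathbb H^s_{ij}. \tag{6}$$

By induction, $\mathbb H^s_{ij}$ is convex, and taking $b^l=0$ shows that the origin is interior to it. The freedom in (6) will later be used to compress the messages.

Define the link constraints by

$$\mathbb C_{ij}=\left\{(a_{0:L},b_{0:L-1}):\ (a_{L-s:L},b_{L-s:L-1})\in\mathbb M^s_{ij}\ \text{ for }0\le s\le L\right\}. \tag{7}$$

The candidate tube $\mathbb Z_i$ consists of the records satisfying:

- **(Z1)** $a_r\in\theta^{-1}\mathbb Y_i$ for $0\le r\le L$;
- **(Z2)** $a_{r+1}-F_{ii}a_r-\sum_{j\in\mathcal N_i}F_{ij}b^j_r\in\mathbb D_i$ for $0\le r<L$;
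- **(Z3)** $(b^j_{L-s:L-1},a_{L-s:L-2})\in\mathbb M^{s-1}_{ji}$ for $1\le s\le L$ and $j\in\mathcal N_i$.

**Lemma 1.** *The set $\mathbb Z_i$ contains zero and satisfies (4) with $\alpha=1/\theta$. A successor of an element of $\mathbb Z_i$ belongs to $\mathbb Z_i$ provided that $a_{L+1}\in\theta^{-1}\mathbb Y_i$.*

*Proof.* Zero satisfies (Z1)–(Z3). For any element of $\mathbb Z_i$ and $0\le s\le L$, these conditions give

$$(a_{L-s:L},b^j_{L-s:L-1})\in\mathbb H^s_{ij}\subseteq\theta^{-1}\mathbb M^s_{ij},$$

with the strings $b^l_{L-s:L-1}$ as witnesses in (5). Together with (Z1), this proves (4).

A successor inherits (Z2) from its predecessor and the second part of (3). It satisfies (Z3) by (7) and the first part of (3). Only its last sample can violate (Z1). ∎

The next lemma shows that everything allowed by the incoming messages can occur in the unfolded network, after a slight enlargement of the data. Say that a trajectory has *size* $\beta$ if, at every vertex $u$ concerned, its initial state lies in $\beta R_2\mathbb B$ and its disturbances lie in $\beta\mathbb D^\varepsilon_u$. It then also has every larger size.

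**Lemma 2.** *Let $k=L+1$, and let $a_{0:k}$ come from an element of $\mathbb Z_i$ and one of its successors. If $\pi(v)=i$, the unfolded network has a trajectory on $0,\dots,k$, of size $\theta^{2k}$, with $x^v_{0:k}=a_{0:k}$.*

*Proof.* For adjacent vertices $v,w$, let the branch $\mathcal B(v,w)$ be the component of $v$ after the edge $\{v,w\}$ is deleted from $\tilde{\mathcal G}$.

*Claim.* If $(a_{0:s},b_{0:s-1})\in\mathbb M^s_{vw}$, then $\mathcal B(v,w)$, driven by $x^w=b$, has a trajectory on $0,\dots,s$ of size $\theta^{2s+2}$ with $x^v=a$.

For $s=0$, put $x^v_0=a_0$ and set the other states to zero.

For $s\ge1$, (6) gives $(a',b')=\theta^{-2}(a,b)\in\mathbb H^s_{vw}$. Take witnesses $b^u$ from (5), one for each neighbour $u\ne w$ of $v$. By induction, $\mathcal B(u,v)$, driven by $a'_{0:s-2}$, has a trajectory on $0,\dots,s-1$ of size $\theta^{2s}$ with $x^u=b^u$. Extend it by one step, using $a'_{s-1}$ and zero disturbances.

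These branches are disjoint and no edge joins two of them. By (5), their trajectories together with $x^v=a'$ form a trajectory of $\mathcal B(v,w)$ driven by $b'$, of size $\theta^{2s}$. Multiplication by $\theta^2$ proves the claim.

Now (3) and (7) give $(b^w_{0:L},a_{0:L-1})\in\mathbb M^L_{wv}$ for every neighbour $w$ of $v$. Apply the claim to each $\mathcal B(w,v)$ and extend by one step as before. Join the resulting trajectories through $x^v=a$. The requirements at $v$ follow from (Z1), (Z2) and (3). ∎

### 4.3 From local robustness to global stability, and back (main result)

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) For some finite memory, there are link constraints under which every subsystem has an admissible tube.*

*(b) $\rho(\tilde{\boldsymbol F})<1$, and $\mathbb S_i\subset\operatorname{int}\mathbb Y_i$ for every $i$.*

*Either statement implies that $\boldsymbol F$ is Schur and that all trajectories of (1) starting at zero satisfy the constraints.*

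*Proof.* The last assertion follows from (b) and Section 2.3.

**(a) implies (b).** Take a common $\alpha$ in (4).

*Step 1: constraints.* Consider an unfolded trajectory that starts at zero, extended by zero to negative times. The record of $v$ at time $t$ is $\big(x^v_{t-L:t},(x^w_{t-L:t-1})_w\big)$, where $w$ ranges over the neighbours of $v$.

All records are zero at $t=0$. If they all lie in their tubes at time $t$, then (4) shows that every link constraint holds at time $t$. The records at time $t+1$ are therefore successors, and lie in the tubes. By induction, $x^v_t\in\alpha\mathbb Y_v$ for all $v$ and $t$. Thus

$$\mathbb S_i\subseteq\alpha\mathbb Y_i\subset\operatorname{int}\mathbb Y_i.$$

*Step 2: bounded inputs give bounded states.* Consider

$$\boldsymbol x_{t+1}=\tilde{\boldsymbol F}\boldsymbol x_t+\boldsymbol e_t,\qquad \boldsymbol x_0=0,\qquad\|\boldsymbol e_t\|\le1. \tag{8}$$

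It will be shown that $\|\boldsymbol x_t\|\le C$ for a constant $C$ independent of $t$ and $\boldsymbol e$. If the origin is interior to every $\mathbb D_i$, this follows from Step 1 by scaling.

Otherwise every $F_{ii}$ is Schur. Define $y^v_{t+1}=F_{vv}y^v_t+e^v_t$ and $z^v=x^v-y^v$, with all states zero for $t\le0$. The signals $y^v$ are uniformly bounded, and

$$z^v_{t+1}=F_{vv}z^v_t+\sum_wF_{vw}x^w_t. \tag{9}$$

There are finitely many link constraints, each a neighbourhood of zero. Hence some $c>0$, independent of $\boldsymbol e$, satisfies

$$(y^w_{t-L:t},-y^v_{t-L:t-1})\in c\,\mathbb C_{wv} \tag{10}$$

for all $t$ and all adjacent $v,w$. Put $\Gamma=c/(1-\alpha)$ and

$$\zeta^v_t=\Gamma^{-1}\big(z^v_{t-L:t},(x^w_{t-L:t-1})_w\big).$$

Suppose that $\zeta^v_t\in\mathbb Z_v$ for all $v$, as is true at $t=0$. Admissibility at $w$ gives $(z^w_{t-L:t},x^v_{t-L:t-1})\in\alpha\Gamma\,\mathbb C_{wv}$. Adding (10) and using convexity,

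$$(x^w_{t-L:t},z^v_{t-L:t-1})\in(\alpha\Gamma+c)\,\mathbb C_{wv}=\Gamma\,\mathbb C_{wv}.$$

By (9), $\zeta^v_{t+1}$ is a successor of $\zeta^v_t$ with zero disturbance, so it lies in $\mathbb Z_v$. Consequently $z^v_t\in\alpha\Gamma\mathbb Y_v$ for all $v$ and $t$, and $x=y+z$ is uniformly bounded.

*Step 3: decay.* This step is classical. Let $\|\boldsymbol\xi\|\le1$. The single impulse $\boldsymbol e_0=\boldsymbol\xi$ in (8) shows that $\|\tilde{\boldsymbol F}^t\boldsymbol\xi\|\le C$ for all $t$. The input $\boldsymbol e_t=\tilde{\boldsymbol F}^t\boldsymbol\xi/C$ is therefore allowed, and it produces $\boldsymbol x_{t+1}=(t+1)\tilde{\boldsymbol F}^t\boldsymbol\xi/C$. So $\|\tilde{\boldsymbol F}^t\|\le C^2/(t+1)$. This is less than one for large $t$, whence $\rho(\tilde{\boldsymbol F})<1$.

**(b) implies (a).** By compactness and (b), there are $\eta\in(0,1/2]$ and $k\ge1$ such that

$$\mathbb S_i\subseteq(1-2\eta)\mathbb Y_i\quad(i\in\mathcal M),\qquad\|\tilde{\boldsymbol F}^k\|\le\eta R_1/R_2. \tag{11}$$

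Apply Section 4.2 with

$$L=k-1,\qquad\theta=1+\frac{\eta}{6k},\qquad\varepsilon=\frac{\eta R_1}{2\sum_{s=0}^{k-1}\|\tilde{\boldsymbol F}^s\|}.$$

Let $a_k$ be the last sample of a successor of an element of $\mathbb Z_i$. By Lemma 2 and superposition, $\theta^{-2k}a_k$ is the sum of three terms:

- the response to an initial state of norm at most $R_2$, which lies in $\eta\mathbb Y_i$;
- the response to disturbances in the sets $\mathbb D_u$, which lies in $\mathbb S_i\subseteq(1-2\eta)\mathbb Y_i$;
- the response to disturbances of norm at most $\varepsilon$, which lies in $(\eta/2)\mathbb Y_i$.

Hence $a_k\in\theta^{2k}(1-\eta/2)\mathbb Y_i$. Since $\theta^{2k+1}\le e^{\eta/2}\le(1-\eta/2)^{-1}$, it follows that $a_k\in\theta^{-1}\mathbb Y_i$. By Lemma 1, $\mathbb Z_i$ is an admissible tube. ∎

By Remark 1, Theorem 1 contains Theorem A. On trees it also gives a full converse.

**Corollary 1.** *Let $\mathcal G$ be a tree. Admissible tubes of finite memory exist if and only if $\boldsymbol F$ is Schur and the minimal closed RPI set of the global system lies in the interior of $\mathbb Y_1\times\dots\times\mathbb Y_M$. In particular, if all $\mathbb D_i=\{0\}$, locally stabilizing feedbacks are globally stabilizing if and only if they have admissible tubes of finite memory.*

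*Proof.* Here $\tilde{\boldsymbol F}=\boldsymbol F$. When this matrix is Schur, the minimal closed RPI set is the closure of the set reachable from zero. It is compact, and its projections are the sets $\mathbb S_i$. ∎

**Remark 2.** Any coupling graph becomes a chain when subsystems at equal distance from vertex 1 are merged. Take $\mathbb D_i=\delta\mathbb B$ for the merged subsystems, so that Assumption 2 holds. Then $\boldsymbol F$ is Schur if and only if they have admissible tubes for some $\delta>0$. The price is a larger local dimension.

Without merging, a single cycle leads to a test on finite matrices.

**Proposition 1.** *Suppose that $\mathcal G$ has exactly one cycle, and let $\{p,q\}$ be an edge of it. Obtain $\boldsymbol F(z)$ from $\boldsymbol F$ by replacing $F_{pq}$ with $zF_{pq}$ and $F_{qp}$ with $z^{-1}F_{qp}$. Then*

$$\rho(\tilde{\boldsymbol F})=\max_{|z|=1}\rho(\boldsymbol F(z)).$$

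*Proof.* The cover consists of copies of $\mathcal G$ without the edge $\{p,q\}$, indexed by the integers, with $p$ in each copy joined to $q$ in the next. Thus $\tilde{\boldsymbol F}$ is a convolution with symbol $\boldsymbol F(z)$.

Write $\boldsymbol F(z)^k=\sum_{|m|\le k}G_mz^m$. Both $\|\tilde{\boldsymbol F}^k\|$ and $\max_{|z|=1}\|\boldsymbol F(z)^k\|$ lie between $\max_m\|G_m\|$ and $(2k+1)\max_m\|G_m\|$. Their $k$th roots therefore have the same limit. Apply Gelfand's formula in the algebra of continuous matrix functions on the circle, where the spectrum is the union of the pointwise spectra. ∎

### 4.4 Memory and message size

The following theorem of Talagrand (1990) will be used. There is an absolute constant $C_0$ such that, for every centred zonotope $\mathbb E'\subset\mathbb R^\nu$ and $0<\delta<1$, some centred zonotope $\mathbb E$ with at most $C_0\delta^{-2}\nu\log(2\nu)$ generators satisfies $\mathbb E'\subseteq\mathbb E\subseteq(1+\delta)\mathbb E'$.

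**Theorem 2.**

*(i) If (11) holds with $0<\eta\le1/2$, then $k$ rounds of messages, with suitable common parameters, produce admissible tubes of memory $k-1$.*

*(ii) If, in addition, the sets $\mathbb D_i$ are centred zonotopes, each message from subsystem $i$ can be taken in the form $\{(a,b):a-Tb\in\mathbb E\}$. Here $T$ is a matrix and $\mathbb E$ is a centred zonotope with*

$$O\big(\eta^{-2}k^3n_i\log(2kn_i)\big)$$

*generators. The implied constant is absolute.*

*(iii) If $\mathcal G$ is a tree, all $\mathbb D_i=\{0\}$ and $\boldsymbol F$ is Schur, then memory $n-1$ suffices, however close $\rho(\boldsymbol F)$ is to one.*

*Proof.* Part (i) was established in the proof of Theorem 1.

For (ii), proceed by induction on $s$, requiring also that $T$ be strictly causal: $(Tb)_r$ depends only on $b_{0:r-1}$. For $s=0$, the set $\mathbb H^0_{ij}=R_2\mathbb B$ is a centred zonotope. For $s\ge1$, conditions (5) read

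$$b^l=T_{li}a+e^l,\qquad a_{r+1}=F_{ii}a_r+\sum_{l\in\mathcal N_i}F_{il}b^l_r+d_r,$$

where the first equation holds for $l\ne j$ with $e^l\in\mathbb E_{li}$, and $d_r\in\mathbb D^\varepsilon_i$.

Solving forward in time gives $a=Tb^j+\Phi\big(a_0,(e^l),(d_r)\big)$, with $T$ strictly causal and $\Phi$ linear. The arguments of $\Phi$ range independently over centred zonotopes. So $\mathbb H^s_{ij}=\{(a,b):a-Tb\in\mathbb E'\}$ for a centred zonotope $\mathbb E'$ in dimension at most $kn_i$. In every round, apply Talagrand's theorem to $\theta\mathbb E'$ with $\delta=\theta-1=\eta/(6k)$. The resulting message satisfies (6) and the stated bound.

For (iii), use Section 4.2 with $L=n-1$, $\theta=2$ and $\varepsilon$ to be chosen. The records obtained from zero by finitely many successor steps form a tube. By Lemma 1, this tube is admissible if it is contained in $\mathbb Z_i$.

Consider a sequence of successors starting at zero. Let $a_t$ be the latest state of subsystem $i$ in record $t$, with $a_t=0$ for $t\le0$. Suppose that records $0,\dots,t-1$ lie in $\mathbb Z_i$. For $1\le\tau\le t$, Lemma 2 gives a global trajectory $\boldsymbol x_{0:n}$ with $x^i_{0:n}=a_{\tau-n:\tau}$ and disturbances of norm at most $4^n\varepsilon$.

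Let $\chi(\lambda)=\sum_{r=0}^n\chi_r\lambda^r$ be the characteristic polynomial of $\boldsymbol F$. By the Cayley–Hamilton theorem, the initial state cancels from $\sum_r\chi_r\boldsymbol x_r$. Therefore

$$\Big\|\sum_{r=0}^n\chi_ra_{\tau-n+r}\Big\|\le c_1\varepsilon\qquad(1\le\tau\le t).$$

The polynomial $\chi$ is monic with all roots in the open unit disc, so this recursion has a summable impulse response. It follows that $\|a_t\|\le c_2\varepsilon$, where $c_1$ and $c_2$ depend only on $\boldsymbol F$. Choose $\varepsilon$ with $c_2\varepsilon\le R_1/2$. Lemma 1 then places record $t$ in $\mathbb Z_i$, completing the induction. ∎

In (ii), a neighbour is described as a linear function of the receiver's recent past plus a bounded residual. The description has size polynomial in $k$, even when the number of subsystems within distance $k$ is exponential in $k$.

### 4.5 Tube MPC

Consider the plant without external disturbances. Choose compact convex sets $\hat{\mathbb X}_i\subset\operatorname{int}\mathbb X_i$ and $\hat{\mathbb U}_i\subset\operatorname{int}\mathbb U_i$ containing the origin. Each subsystem runs a nominal MPC for

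$$\hat x^i_{t+1}=A_{ii}\hat x^i_t+B_{ii}\hat u^i_t,\qquad\hat x^i_0=x^i_0,$$

and applies $u^i_t=\hat u^i_t+K_i(x^i_t-\hat x^i_t)$.

**Corollary 2.** *Suppose that each nominal trajectory $(\hat x^i_t,\hat u^i_t)$ stays in $\hat{\mathbb X}_i\times\hat{\mathbb U}_i$ and tends to zero. Suppose that every $F_{ii}$ is Schur, and that admissible tubes exist for the constraints $\mathbb X_i\ominus\hat{\mathbb X}_i$ and $\mathbb U_i\ominus\hat{\mathbb U}_i$ with*

$$\mathbb D_i=\bigoplus_{j\in\mathcal N_i}\left(A_{ij}\hat{\mathbb X}_j\oplus B_{ij}\hat{\mathbb U}_j\right).$$

*Then the plant satisfies its constraints at all times, and $\boldsymbol x_t\to0$.*

*Proof.* The error $x-\hat x$ starts at zero and obeys (1) with $d^i_t=\sum_j(A_{ij}\hat x^j_t+B_{ij}\hat u^j_t)\in\mathbb D_i$. Theorem 1 keeps the error within the reduced constraints, so the plant satisfies the original ones. It also shows that $\boldsymbol F$ is Schur. Since $d^i_t\to0$, the error tends to zero. ∎

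## 5. Examples

In this section $\mathbb D_i=\{0\}$.

### 5.1 Case 1: admissible tubes without a square invariant set

The third example of HBT is a stable pair of locally stable scalar subsystems that has no admissible tubes in their sense, whatever the constraints. By Theorem 2(iii), it has admissible tubes of memory one for all constraints satisfying Assumption 1.

For an example of arbitrary size, take $\mathbb Y_i=[-1,1]$ and the chain

$$x^i_{t+1}=fx^i_t+g\,(x^{i+1}_t-x^{i-1}_t),\qquad 0\le f<1,\quad g>0,$$

with $x^0=x^{M+1}=0$.

Admissible tubes of memory zero would have finite positive widths $w_i$ with $|\boldsymbol F|w\le w$, where absolute values are taken entrywise. This forces

$$\rho(|\boldsymbol F|)=f+2g\cos\frac{\pi}{M+1}\le1. \tag{12}$$

For such tubes to exist for all $M$, one needs $2g\le1-f$.

On the other hand, $\boldsymbol F-fI$ is skew-symmetric, so $\|\boldsymbol F\|_2^2\le f^2+4g^2$. Each row of $\boldsymbol F^k$ has at most $2k+1$ nonzero entries, which gives

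$$\|\boldsymbol F^k\|\le\sqrt{2k+1}\,(f^2+4g^2)^{k/2}.$$

By Theorem 2(i), a memory independent of $M$ suffices whenever $2g<\sqrt{1-f^2}$. The range of certified couplings grows by the factor $\sqrt{(1+f)/(1-f)}$, which is unbounded as $f\to1$.

For $f=0.5$ and $g=0.3$, condition (12) fails for every $M\ge5$. Tubes of memory one can nevertheless be written down for every $M$:

$$\mathbb C_{ij}=\big\{(a_0,a_1,b_0):\ |a_1|\le1,\ \ |a_1-0.5a_0-F_{ij}b_0|\le0.4\big\},$$

$$\mathbb Z_i=\Big\{|a_0|,|a_1|\le0.91,\ \ |b^j_0|\le1,\ \ a_1=0.5a_0+\sum_jF_{ij}b^j_0\Big\}.$$

A successor has $|b^j_1|\le1$ and $b^j_1=0.5b^j_0+F_{ji}a_0+e^j$ with $|e^j|\le0.4$. Hence

$$a_2=(0.25-0.09|\mathcal N_i|)\,a_0+\sum_jF_{ij}(b^j_0+e^j).$$

This gives $|a_2|\le0.07+0.84=0.91$ at interior vertices and $|a_2|\le0.58$ at the ends, so $\mathbb Z_i$ is a tube. On $\mathbb Z_i$, the residual in $\mathbb C_{ij}$ is at most $0.3$. Thus (4) holds with $\alpha=0.91$.

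### 5.2 Case 2: long memory is necessary

**Proposition 2.** *For every $m\ge1$ there is a chain of $4m$ subsystems of dimension three, with $\boldsymbol F$ and all $F_{ii}$ nilpotent, for which admissible tubes require $L\ge2m-1=n/6-1$, whatever the constraint sets.*

*Proof.* Let $x^i=(p^i,q^i,\ell^i)$ and

$$\begin{aligned}
p^i_{t+1}&=p^{i-1}_t+[i=m+1]\,\ell^i_t,\\
q^i_{t+1}&=q^{i-1}_t+[i=1]\,\ell^i_t,\\
\ell^i_{t+1}&=\ell^{i+1}_t+[i=4m]\,p^i_t-[i=3m]\,q^i_t.
\end{aligned}$$

Brackets denote indicators, and states outside the chain are zero. Pulses travel right in $p$ and $q$, and left in $\ell$. Put $h=2m$.

*Nilpotency.* Each $F_{ii}$ has at most one nonzero entry, which is off the diagonal. A unit pulse in $\ell^h$ at time zero is reflected into both $p$ and $q$. The two returning pulses reach $\ell^{3m}$ at time $5m$ with opposite signs and cancel, while all other pulses leave the chain. Every cycle of the scalar signal flow graph passes through $\ell^h$. So any other initial pulse generates finitely many pulses, each of which leaves the chain or reaches $\ell^h$. By superposition, $\boldsymbol F$ is nilpotent.

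*An estimate at the middle link.* Suppose that admissible tubes exist with $L\le2m-2$ and a common $\alpha$. For a pair of signals $(x^h,x^{h+1})$, define

$$\lambda_t=\inf\{\beta>0:(x^h_{t-L:t},x^{h+1}_{t-L:t-1})\in\beta\,\mathbb C_{h,h+1}\}.$$

Define $\mu_t$ in the same way with $h$ and $h+1$ exchanged.

Let the left half of the chain start at rest and be driven by a signal $x^{h+1}$. Suppose that $\Gamma>\mu_t$ for all $t\le t^*$. Divide all signals by $\Gamma$ and apply the induction in Step 1 of Theorem 1 to the left half. This gives

$$\lambda_t\le\alpha\Gamma,\qquad x^h_t\in\alpha\Gamma\,\mathbb Y_h\qquad(t\le t^*). \tag{13}$$

The symmetric statement holds for the right half.

Consider two patterns, each zero apart from the entries shown:

- a *left crossing* at time $\tau$, with $\ell^{h+1}_{\tau-1}=\ell^h_\tau=1$;
- a *right crossing* at time $\tau$, with $p^h_{\tau-1}=p^{h+1}_\tau=1$.

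Let $\bar\lambda$ and $\bar\mu$ be the maxima of $\lambda_t$ and $\mu_t$ over all $t$ and both patterns. They are finite and independent of $\tau$.

*Two experiments.* Drive the left half with $\ell^{h+1}_{-1}=p^{h+1}_{2m}=1$ and all other entries zero. Up to $t^*=4m-2$, the middle link carries exactly a left crossing at time $0$ and a right crossing at time $2m$. Since $L\le2m-2$, no window $[t-L,t]$ meets both, and every window meeting either ends by $t^*$. So (13) holds for every $\Gamma>\bar\mu$. It yields $\bar\lambda\le\alpha\bar\mu$. It also yields $\bar\mu>0$, because $x^h_0\ne0$ and $\mathbb Y_h$ is bounded.

Now drive the right half with $p^h_{-1}=\ell^h_{4m}=1$ and all other entries zero. The link carries exactly a right crossing at time $0$ and a left crossing at time $4m$. The symmetric estimate gives $\bar\mu\le\alpha\bar\lambda$. Therefore $0<\bar\mu\le\alpha^2\bar\mu$, a contradiction. ∎

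Here $\boldsymbol F^n=0$, so (11) holds with $k=n$. The window lengths $L+1$ in parts (i) and (iii) of Theorem 2 are thus optimal, in the worst case, up to a factor of six.

### 5.3 Case 3: non-existence

Corollary 1 fails for every graph that contains a cycle. Take scalar subsystems with $F_{ii}=1/2$. On a cycle of length $N$, let each vertex be driven by its predecessor with coefficient $1/2$, except for one coefficient equal to $-1/2$. Set all other couplings to zero.

Every eigenvalue of $\boldsymbol F$ equals $1/2$ or $(1+\omega)/2$ with $\omega^N=-1$, so $\boldsymbol F$ is Schur. In the cover, the cycle lifts to a doubly infinite path. Assign values $\pm1$ along one such path, changing sign at each negative coefficient, and assign zero elsewhere. This bounded state is fixed by $\tilde{\boldsymbol F}$. By Theorem 1, no memory gives admissible tubes.

## 6. Conclusion

Allowing tubes a finite memory turns the sufficient condition of HBT into an exact statement. For linear networks with locally stabilizing linear feedbacks, admissible tubes exist precisely when the unfolded network is exponentially stable and meets its constraints with a margin. Trees are exactly the coupling graphs on which this always agrees with the centralized test. The feedbacks have been taken as given, and choosing them together with link constraints of a prescribed short memory remains to be studied.
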